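\documentclass[preprint,3p,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{A Short Proof that King Chasing in Chinese Chess is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The king chasing problem asks whether Red can win a position of generalized Chinese Chess in which she has to give check on every move. Li, Zhang and Yang proved it NP-hard by driving the black king through a network of gadgets built from a 3-CNF formula. We give a short reduction from Independent Set in which neither king moves. The position consists of the incidence matrix of a graph, written with red rooks, a rectangle of further red rooks, two lines of black pieces, and thirteen other pieces. Apart from the kings it uses only rooks, cannons and horses. The proof works for every palace size, including the ordinary $3\times3$ palace.
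\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Many classical board games become intractable on boards of arbitrary size. Go was shown to be PSPACE-hard by Lichtenstein and Sipser in 1980 \cite{LS}, and Chess to be EXPTIME-complete by Fraenkel and Lichtenstein in 1981 \cite{FL}. In 2001, Yokota et al.\ established EXPTIME-completeness for Tsume-shogi, the Shogi problem in which the attacker must always check \cite{Yokota}. In 2019, Zhang did the same for unrestricted Chinese Chess \cite{Zhang}.

The counterpart of Tsume-shogi in Chinese Chess is \emph{king chasing}. Li, Zhang and Yang \cite{LZY} studied it in 2026 in the following form.

\begin{definition}[The king chasing problem in Chinese Chess]\label{def:chasing}\ \par
\noindent{\bf Input.} A position of generalized Chinese Chess, with Red to move, in which Red has to give check on each of her moves.

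\noindent{\bf Output.} Does Red have a winning strategy?
\end{definition}

The obligation to check can be read as an extra rule, or as a property of the position, namely that any other move loses. Our proof covers both readings, because in our positions Black can answer any non-checking move with immediate checkmate.

We give a new proof of the following theorem. Its first sentence is the main result of \cite{LZY}.

\begin{theorem}\label{thm:main}
The king chasing problem in Chinese Chess is NP-hard. This holds for every palace size, including $3\times3$, and even if the only pieces besides the kings are rooks, cannons and horses.
\end{theorem}

The reduction starts from a standard graph problem.

\begin{definition}[Independent Set problem]\ \par
\noindent{\bf Input.} A simple graph $G$ with $n$ vertices and an integer $k$ with $1\le k\le n$.

\noindent{\bf Output.} Does $G$ have $k$ pairwise non-adjacent vertices?
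\end{definition}

\begin{theorem}[\cite{GJ}]\label{thm:is}
Independent Set is NP-complete.
\end{theorem}

The proof in \cite{LZY} leads the black king along a walled corridor in an enlarged palace. It needs six kinds of gadgets and a mechanism connecting variables to clauses, and unintended checks must be excluded all along the corridor. We keep the king on one point. All checks then arrive along two fixed lines, so every possible sequence of checks can be listed, and correctness comes down to counting rooks.

Two ideas are taken from \cite{LZY}. One is to compel the checks by a standing threat of mate in one. The other, from their clause gadget, is to hold back a black defender until all the red pieces in its way have left. Encoding a graph by a matrix of rooks, with one additional row that does the counting, appears in the work of Aravind, Misra and Mittal on the one-player puzzle Solo Chess \cite{AMM}.

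Section~\ref{sec:rules} recalls the rules, Section~\ref{sec:reduction} contains the construction and the proof, and Section~\ref{sec:conclusion} concludes.

\section{Rules of Chinese Chess}
\label{sec:rules}

Red (she) and Black (he) move alternately on the points of a grid. In the generalized game the grid is $N\times N$, and each player has one king and any number of other pieces. As in \cite{LZY}, a position need not arise from a prescribed opening array. A piece captures by moving to the point of an enemy piece. We need four kinds of pieces \cite{WXF}.

\emph{King.} It takes one horizontal or vertical step and stays inside its \emph{palace}. This is a region containing the middle point of its owner's back row, of size $3\times3$ in the ordinary game.

\emph{Rook.} It travels any distance along a row or column without jumping.

\emph{Cannon.} When it does not capture, it moves like a rook. To capture, it jumps along a row or column over exactly one piece of either colour, called the \emph{screen}.

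\emph{Horse.} It takes one horizontal or vertical step, through a point that must be empty, and then one diagonal step outward.

A move that leaves the enemy king attacked is a \emph{check}. No move may leave the mover's own king attacked. A player with no legal move loses, and is \emph{checkmated} if in check.

The two kings may not face each other along an otherwise empty column, and there are rules about repeated positions. Neither matters here: as long as Red keeps checking, a horse separates the kings and no position repeats. We never use the boundary of a palace to forbid a move. The palaces may therefore be $3\times3$ or, as in \cite{LZY}, large enough to contain all the play.

\section{The reduction}
\label{sec:reduction}

Let $(G,k)$ be an instance of Independent Set, with vertices $v_1,\dots,v_n$ and edges $e_1,\dots,e_m$. Put
\[
q=m+k,\qquad w=n+kq+4,\qquad t=2w-4 .
\]
Then $t>m+q+3$ and $t\ge8$. The board consists of the points $(x,y)$ with column $-w\le x\le w$ and row $0\le y\le 2w=t+4$. Row $0$ is Black's back row, and we draw it at the bottom. The position has four parts, shown together in Figure~\ref{fig:position}.

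Red's plan is to sacrifice whole columns of rooks on row $0$ until Black has no rook left to take them. Black must then block with a rook that was obstructing Red's cannon. The cannon now mates, unless Red has given up both rooks in the row of some edge.

\begin{figure}[ht]
\centering
\begin{minipage}{0.75\textwidth}
\small
\begin{verbatim}
t+4 |  .  K  .  .  .  .  .  .  .  .  .  .  .  .  .
t+3 |  r  .  r  r  .  .  .  .  .  .  .  .  .  .  .
t+2 |  r  .  .  .  .  .  .  .  .  .  .  .  .  .  .
t+1 |  r  .  r  .  .  .  .  .  .  .  .  .  .  .  .
  t |  .  .  r  C  .  .  .  .  .  .  .  .  .  .  .
    |                 (empty rows)
  9 |  .  .  .  .  R  R  R  .  .  .  .  .  .  .  .
  8 |  .  .  .  .  R  R  R  .  .  .  .  .  .  .  .
  7 |  .  .  .  .  R  R  R  .  .  .  .  .  .  .  .
  6 |  .  .  .  .  R  R  R  .  .  .  .  .  .  .  .
  5 |  .  .  .  .  R  R  R  .  .  .  .  .  .  .  .
  4 |  .  .  .  .  .  R  R  c  .  .  .  .  .  .  .
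  3 |  .  .  .  .  R  R  .  c  .  .  .  .  .  .  .
  2 |  .  .  .  H  .  .  .  .  .  .  .  .  .  .  .
  1 |  .  H  .  .  .  .  .  .  .  .  .  .  .  .  .
  0 |  r  k  .  .  .  .  .  r  r  r  r  r  r  r  r
    +---------------------------------------------
      -1  0  1  2  3  4  5  6  7  8  9 10 11 12 13
\end{verbatim}
\end{minipage}
\caption{All pieces of the position for $k=2$ and the path with edges $v_1v_2$, $v_2v_3$. The letters K, R, C, H denote king, rook, cannon and horse. Capitals are red and small letters are black.}
\label{fig:position}
\end{figure}

\subsection{The mate-in-one gadget}

Place the red king on $(0,t+4)$, and black rooks on
\[
(-1,t+1),\quad(-1,t+2),\quad(-1,t+3),\quad(1,t+3),\quad(2,t+3).
\]
All three neighbours of the red king are attacked, so it cannot move. Black threatens to move from $(-1,t+3)$ to $(-1,t+4)$.

\subsection{The cage gadget}

Place the black king on $(0,0)$, a black rook on $(-1,0)$, and red horses on $(0,1)$ and $(2,2)$. The points $(1,2)$ and $(2,1)$ are empty, so the second horse protects $(0,1)$ and $(1,0)$. Hence the black king cannot move, even by capturing.

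A horse can attack $(0,0)$ only from $(\pm1,2)$ or $(\pm2,1)$, and neither horse reaches one of these points in one move. A red rook that moves onto column $0$ does not attack the king either, because the horse on $(0,1)$ is in the way.

\subsection{The graph gadget}

Call column $i+2$ the \emph{vertex column} of $v_i$, and row $j+2$ the \emph{edge row} of $e_j$. Place
\begin{itemize}
\item a red \emph{incidence rook} on $(i+2,j+2)$ whenever $v_i$ is an end of $e_j$;
\item $q+1$ red \emph{spare rooks} in each vertex column, in rows $m+3,\dots,m+q+3$;
\item a black cannon on $(n+3,j+2)$ for each edge $e_j$;
\item $kq$ black \emph{reserve rooks} on $(n+3,0),\dots,(n+kq+2,0)$.
\end{itemize}
An edge row is \emph{open} once both of its incidence rooks have left. Its black cannon can move to an empty point of column $0$ exactly when the row is open.

A \emph{drop} is a move of the lowest red rook of a vertex column down to row $0$, with no piece between its destination and the black king. Thus a drop is a check. If a reserve rook stands on the destination, the drop captures it.

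\subsection{The finish gadget}

Place a red cannon on $(2,t)$ and two black rooks, the \emph{first guard} on $(1,t)$ and the \emph{second guard} on $(1,t+1)$. The move of the first guard to $(1,0)$ is the \emph{block}. It frees the cannon to move to $(0,t)$, where it checks with the horse on $(0,1)$ as its screen. We call that move the \emph{final check}.

The cannon cannot go from $(2,t)$ to row $0$: the horse on $(2,2)$ is in the way, and there is nothing on $(2,0)$ to capture.

\subsection{Piecing together}

Let $P(G,k)$ be the position consisting of these four gadgets, with Red to move. A \emph{chase} is a sequence of legal moves from $P(G,k)$ in which all of Red's moves are checks.

\begin{lemma}\label{lem:chase}
Every chase passes through the following stages in order, possibly stopping early.
\begin{enumerate}
\item[(1)] Until Black blocks, Red's legal checks are exactly the drops. Black can answer any drop with the block. If a reserve rook survives, he can instead take the dropped rook with the leftmost reserve rook. He has no other answer.
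\item[(2)] After the block, Red can give the final check. Her only alternative is first to take the guard on $(1,0)$ with the dropped rook. Black then can and must recapture on $(1,0)$, after which the final check is her only check.
\item[(3)] If no edge row is open, the final check is checkmate. Otherwise Black can and must move the cannon of an open row to column $0$, and Red has no further legal check.
\end{enumerate}
\end{lemma}

\begin{proof}
None of the listed moves disturbs the cage or the mate-in-one gadget, or puts a piece on $(2,0)$. By induction along the chase, the observations made about the gadgets remain valid. In particular neither king can move, and Red can check only with a rook along row $0$ or with her cannon along column $0$. Her listed moves are legal, since before Black's answer in (3) no black rook or cannon shares a line with her king.

(1) At Red's turn she has no rook in row $0$, and the first guard keeps her cannon from column $0$. So her checks are the drops. Black must answer a drop on $(x,0)$ by moving a piece to one of $(1,0),\dots,(x,0)$. Along row $0$, only the leftmost surviving reserve rook can do so, by capturing. Outside row $0$, the black pieces in columns $1,\dots,x$ are the rooks on $(1,t)$, $(1,t+1)$, $(1,t+3)$ and $(2,t+3)$. The first has a free path to row $0$, and the other three are obstructed.

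(2) The cannon's path to $(0,t)$ is now free. A rook can check along row $0$ only by capturing on $(1,0)$, and only the dropped rook can get there. If it does, it is adjacent to the king and must be taken, which the second guard can do. Whichever black rook recaptures, no red rook remains in row $0$ or column $1$. Only the final check is then left.

(3) Black has no piece in row $t$, and none but his king in column $0$, so he cannot take the red cannon. Capturing its screen would only replace the screen. He must therefore add a second screen in one of the rows $2,\dots,t-1$. His only pieces in these rows are the cannons of the edge rows, so he can answer exactly when an edge row is open.

The interposed cannon checks the red king, with the red cannon as its screen. Red can resolve this check only by moving her cannon along row $t$ or by bringing another piece onto column $0$. In the first case her cannon leaves column $0$. In the second, at least two pieces still stand between it and the black king. In both cases row $0$ stays blocked, so she does not give check.
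\end{proof}

\begin{lemma}\label{lem:threat}
If Red makes a non-checking move at any of her turns in a chase, then Black can checkmate in one move.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:chase}, before this move Red's horses are on their initial points, her cannon is on $(2,t)$ or $(0,t)$, and her rooks are in vertex columns below row $t$. Her move therefore captures no rook of the mate-in-one gadget; in particular, the cannon has no screen for taking $(2,t+3)$. Nor can the cannon reach row $t+4$.

Black now moves from $(-1,t+3)$ to $(-1,t+4)$. This does not expose his king, and it checks the red king from an adjacent point. The rooks on $(-1,t+2)$ and $(1,t+3)$ cover all three neighbours of the red king, so Red would have to take the checking rook with another piece. Her horses are too far away. Along column $-1$ it is shielded by two black rooks, which stop both rooks and cannons. A red rook that has just entered row $t+4$ stands in a vertex column, on the far side of its own king. So Red is checkmated.
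\end{proof}

Thus $P(G,k)$ is an instance of the king chasing problem under either reading of Definition~\ref{def:chasing}, and it suffices to consider chases.

\begin{lemma}\label{lem:yes}
If $G$ has an independent set of size $k$, then Red wins $P(G,k)$.
\end{lemma}

\begin{proof}
Let $S$ be such a set. Red goes through the columns of $S$ from right to left, dropping all the rooks of each, until Black blocks. These moves are indeed drops, since no reserve rook ever stands to the left of the current column.

Suppose that Black answers every one of them by capturing. Then each drop, except the first in its column, takes the reserve rook that has just captured. Each column holds at least $q+1$ rooks, so Red takes at least $kq$ reserve rooks. None is left to answer her last drop, a contradiction.

Hence Black blocks at some point. Since $S$ is independent, every edge row still has an incidence rook in a column outside $S$. By Lemma~\ref{lem:chase}, the final check is checkmate.
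\end{proof}

\begin{lemma}\label{lem:no}
If $G$ has no independent set of size $k$, then Black wins $P(G,k)$.
\end{lemma}

\begin{proof}
Black answers a drop by capturing if no edge row is open, and by blocking otherwise. We must show that a reserve rook is available whenever he needs one.

Consider the moment just after a drop, and suppose that no edge row is open. Then at most $m$ incidence rooks have been dropped. Let $S$ be the set of vertices from whose columns a spare rook has been dropped. Rooks leave a column from the bottom up, so the columns of $S$ have lost all their incidence rooks. As no row is open, $S$ is independent, and so $|S|\le k-1$. The number of drops so far is therefore at most
\[
m+(k-1)(q+1)=kq-1 .
\]
Each drop takes at most one of the $kq$ reserve rooks, so one survives.

Thus Black blocks only when an edge row is open, and by Lemma~\ref{lem:chase} he can answer every check. There are only finitely many rooks to drop, so Red eventually runs out of checks. She then has no legal move, or loses by Lemma~\ref{lem:threat}.
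\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The board of $P(G,k)$ has side $2w+1=O(n+k(m+k))$, and the position can be written down in polynomial time. It contains only kings, rooks, cannons and horses, and no step above depends on the size of the palaces. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, Red wins if and only if $G$ has an independent set of size $k$. The result follows from Theorem~\ref{thm:is}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

King chasing is NP-hard even when the chased king never moves, so the hardness does not depend on enlarging the palace. Li, Zhang and Yang \cite{LZY} ask whether the problem is PSPACE-hard or even EXPTIME-hard. Our reduction does not settle this, since Black's only real decision in it is when to block. The same question can now be asked for the $3\times3$ palace.

\end{document}
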